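\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\dd}{\mathrm d}
\newtheorem{them}{Theorem}[section]
\newtheorem{kor}[them]{Corollary}
\newtheorem{lem}[them]{Lemma}
\newtheorem{prop}[them]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[them]{Definition}
\newtheorem{remark}[them]{Remark}
\newtheorem{bsp}[them]{Example}

\title{Hankel Singular Values and the Minimal Order of Bilinear Approximations for Analytic Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many states a bilinear system needs in order to approximate the output of a given nonlinear system. We consider real analytic control-affine systems with a scalar output and one-sided linear growth, on any finite horizon and any $L^2$-ball of controls. We prove that the smallest error of a bilinear system of order $r$ is bounded from above and from below by powers of the $(r+1)$st singular value of a Hankel matrix of Lie derivatives. No stability or smallness is assumed. The constants and exponents depend on the system, the horizon and the ball, but not on $r$. For polynomial systems with algebraic data, the minimal order for accuracy $\varepsilon$ lies between $\frac12h(\ell/(K\log \ell))$ and $h(K\ell)$, where $\ell=\log(1/\varepsilon)$ and $h(N)$ is the rank of the $N$th Hankel block. Both rates occur. For almost every polynomial system of dimension $d$ with a nonlinear drift, the minimal order is $\ell^{d+o(1)}$. For a cubic reaction diffusion equation on a $D$-dimensional cube, with Neumann conditions and cosine forcing, it is $\exp(\ell^{D/(D+1)+o(1)})$, and the upper bound is uniform over finite difference meshes.
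\end{abstract}

\noindent\textbf{Keywords:} Nonlinear systems, bilinear approximations, signatures, Hankel singular values, model order reduction, reaction diffusion equations

\noindent\textbf{MSC classification:} 41A46, 60L10, 93B11, 93B15, 93C10

\section{Introduction}

Bilinear systems are attractive surrogates for nonlinear dynamics because they can be simulated, analyzed and reduced by linear algebra. Their usefulness depends on their order. Redmann and Werner \cite{RW} approximate a nonlinear output by a linear map of the truncated signature of the control, which solves a large bilinear system, and then apply model order reduction (MOR). In their experiment, $26$ bilinear states replace a reaction diffusion model with $1000$ states. Their theory does not say how the order grows with the accuracy, or whether another method could do much better. We study these questions for individual analytic systems, and we compare with all bilinear systems, however they are constructed.

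\subsection{Existing results and comparison to the Hankel approach}

The density of bilinear systems goes back to Sussmann and Fliess \cite{Sussmann,Fliess81}, and Krener \cite{Krener} constructed local approximations. The signature version in \cite{RW}, which builds on \cite{BayerRedmann}, covers locally Lipschitz vector fields on compact sets of controls and has no rate. Rates in the signature level are available for classes of stochastic functionals \cite{AbiJaber,Horvath}, and widths of reachable sets are estimated in \cite{Zuyev}. Carleman linearization has error bounds under restrictions on the horizon or the dynamics \cite{Amini}. Its range can be extended by changing charts \cite{Novikau} or by conformal maps \cite{Zhu}. These results do not determine the smallest possible bilinear order.\smallskip

Exact realizations are well understood. By Fliess' extension of Kronecker's theorem, the minimal order of an exact bilinear realization is the rank of a Hankel matrix \cite{Fliess74,Fliess81}, see also \cite{FliessKupka}. Katayama and Susuki \cite{KS} show that an exact bilinear embedding forces the Lie algebra of the system to be finite-dimensional, and they leave a quantitative theory of bilinear approximations for future work. For stable linear systems, such a theory is provided by Adamjan, Arov and Krein \cite{AAK} and by Glover \cite{Glover}: the Hankel singular values govern the best error of each order. Noncommutative versions are studied in \cite{Popescu,Lacroce}, where \cite{Lacroce} leaves the construction of an optimal finite-dimensional model open. Error bounds for bilinear balanced truncation \cite{Redmann18} start from a system that is already bilinear and stable. To our knowledge, two-sided bounds of the kind proved here were not available for nonlinear systems.\smallskip

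Several of our tools are classical. We sum a divergent expansion by a conformal map, see \cite{Costin,Zhu}, and we select basis functions by the maximal volume principle \cite{GT}. Our projection is weighted by a variant of Scherpen's controllability energy \cite{Scherpen}. The use of integral Hankel determinants follows the rationality criteria of Borel and Dwork \cite{Dwork}. For the partial differential equation, we realize a finite Volterra-type expansion by a bilinear system in the spirit of \cite{Brockett}, and we generate high modes by Lie brackets as in \cite{AS}.

\subsection{Setting and main results in brief}

We consider the system
\begin{align}\label{sys}
\dot x(t)=f_0(x(t))+\sum_{i=1}^m f_i(x(t))u_i(t),\quad x(0)=x_0,\qquad y(t)=c(x(t)),
\end{align}
with $m\geq1$. Throughout the paper, $f_0,\dots,f_m\colon\R^d\to\R^d$ and $c\colon\R^d\to\R$ are real analytic, and the one-sided linear growth condition of \cite{RW} holds: for some $\mathcal C\geq0$,
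\begin{align}\label{growth}
2\langle x,f_0(x)\rangle+\sum_{i=1}^m\|f_i(x)\|^2\leq\mathcal C(1+\|x\|^2),\qquad x\in\R^d.
\end{align}
A control is a function $u\in L^2([0,t];\R^m)$ of some duration $t\geq0$, and $Y(u)=y(t)$ is the output at its end. In the same way, $\widetilde Y(u)=Cz(t)$ is the output of a bilinear system
\begin{align}\label{bil}
\dot z(t)=A_0z(t)+\sum_{i=1}^mA_iz(t)u_i(t),\qquad z(0)=z_0\in\R^r.
\end{align}
We fix arbitrary $T,R>0$ and let $\mathcal U$ be the set of controls with duration at most $T$ and $\|u\|_{L^2}\leq R$. The best error and the minimal order are
\[
\mathcal E_r=\inf_{A_0,\dots,A_m,z_0,C}\ \sup_{u\in\mathcal U}|Y(u)-\widetilde Y(u)|,\qquad r(\varepsilon)=\min\{r\geq0:\mathcal E_r\leq\varepsilon\}.
\]
We write $\ell=\log(1/\varepsilon)$. The letters $K\geq1$ and $\theta\in(0,1]$ denote constants that may change from line to line. They may depend on the system, on $T$ and on $R$, but not on $r$, $N$ or $\varepsilon$.

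In Section \ref{sec2}, we form a Hankel matrix from the Lie derivatives of $c$ at $x_0$. Let $\sigma_1\geq\sigma_2\geq\cdots$ be its singular values and $h(N)$ the rank of its $N$th block. Theorem \ref{main} states that
\[
K^{-1}\sigma_{r+1}^{1/\theta}\leq\mathcal E_r\leq K\sigma_{r+1}^{\theta}\qquad\text{for all }r\geq0.
\]
Thus, up to a power, the germ of the system at $x_0$ determines the best error of every order, even for long horizons and large controls. If the system is polynomial, and its coefficients and initial state are algebraic (for instance, rational), Theorem \ref{poly} gives
\[
\tfrac12\,h\big(\ell/(K\log\ell)\big)\leq r(\varepsilon)\leq h(K\ell)
\]
for small $\varepsilon$. For these systems, $h(N)=N^{\delta+o(1)}$ therefore implies $r(\varepsilon)=\ell^{\delta+o(1)}$. This is a quantitative form of the Kronecker--Fliess theorem. In Section \ref{sec6}, we determine the exponent for the discretized model of \cite{RW} and for a related partial differential equation. Our constructions use the vector fields, so they are not algorithms for learning from output data.

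\section{Foundations and Hankel matrices}\label{sec2}

For an absolutely continuous path $Z=(Z_0,\dots,Z_m)$, let $|Z|=\sum_i\int|\dd Z_i|$. Let $\varphi_Z(x)$ be the end point of the solution of $\dd x=\sum_{i=0}^mf_i(x)\,\dd Z_i$ started at $x$, if it exists. A control $u$ corresponds to the path $\hat U(s)=(s,\int_0^su)$, and we put $\varphi_u=\varphi_{\hat U}$. The cost of a control of duration $t$ is
\[
J(u)=t+\|u\|_{L^2}^2.
\]
It is additive under concatenation, denoted by $*$, and $|\hat U|\leq(1+\sqrt m)J(u)$. By \eqref{growth} and Gronwall's lemma, solutions driven by $\lambda\hat U$ exist and satisfy
\begin{align}\label{apriori}
1+\|\varphi_{\lambda\hat U}(x)\|^2\leq(1+\|x\|^2)\exp\big(\mathcal Ct+\|u\|_{L^2}^2\big),\qquad\lambda\in[0,1].
\end{align}

Let $w=i_1\cdots i_n$ be a word of length $|w|=n$ in the letters $0,\dots,m$. The corresponding entry of the signature is $S^w(Z)=\int_{s_1<\dots<s_n}\dd Z_{i_1}(s_1)\cdots\dd Z_{i_n}(s_n)$, and the empty word has entry $1$. We use the factorial bound and Chen's identity,
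\begin{align}\label{chen}
\sum_{|w|=n}|S^w(Z)|\leq\frac{|Z|^n}{n!},\qquad S^w(Z*Z')=\sum_{ab=w}S^a(Z)S^b(Z').
\end{align}
Set $L_i=f_i\cdot\nabla$, $L_w=L_{i_1}\cdots L_{i_n}$ and $c_w=L_wc(x_0)$. Cauchy's estimates give an $M\geq1$ with
\begin{align}\label{cauchy}
|L_wc(x)|\leq M^nn!\qquad\text{for }|w|=n\geq1\text{ and }\|x-x_0\|\leq1.
\end{align}
Choose $\rho_0>0$ so that solutions started at $x_0$ remain in this ball whenever $|Z|\leq\rho_0$. Iterating the chain rule yields the Chen--Fliess expansion
\begin{align}\label{CF}
\Big|c(\varphi_Z(x_0))-\sum_{|w|<n}c_wS^w(Z)\Big|\leq(M|Z|)^n,\qquad|Z|\leq\rho_0,\quad n\geq1.
\end{align}

\begin{defi}[Hankel singular values and ranks]
Let $\tau=1/(4M(m+1))$. The Hankel matrix $H$ of \eqref{sys} is indexed by words and has the entries
\[
H_{ab}=\frac{\tau^{|a|+|b|}}{|a|!\,|b|!}\,c_{ab}.
\]
Its singular values, as an operator on square summable sequences, are $\sigma_1\geq\sigma_2\geq\cdots$. For real $N\geq0$, we set $h(N)=\rank(c_{ab})_{|a|,|b|\leq N}$.
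\end{defi}

Let $H_N$ be the block $|a|,|b|\leq N$ of $H$, extended by zeros.

\begin{lem}\label{tail}
For integers $N\geq0$, we have $\|H-H_N\|\leq2^{-N}$ and $h(N)\leq(N+1)^d$. Consequently, $H$ is compact, $\sigma_{h(N)+1}\leq2^{-N}$, and $\sigma_{r+1}\leq4\cdot2^{-r^{1/d}}$ for $r\geq1$.
\end{lem}
\begin{proof}
By \eqref{cauchy}, $|H_{ab}|\leq(2M\tau)^{|a|+|b|}$ unless $ab$ is empty. Hence the squares of the entries with $|a|=j$ and $|b|=k$ sum to at most $4^{-j-k}$ if $j+k\geq1$. Summing over $\max(j,k)>N$ gives the first bound. For $|a|\leq N$, the functional $g\mapsto L_ag(x_0)$ only involves partial derivatives of order at most $N$. This gives the second bound.
\end{proof}

The expansion \eqref{CF} may diverge for long paths. The next lemma is used to sum it.

\begin{lem}\label{sum}
Let $\Omega$ be the set of complex numbers at distance less than some $\rho>0$ from $[0,1]$. There are $q\in(0,1)$, $K$ and real numbers $\gamma_{N,j}$, depending only on $\Omega$, such that $\gamma_{N,0}=1$, $|\gamma_{N,j}|\leq K^{j+1}$ and
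\[
\Big|g(1,1)-\sum_{j,k=0}^N\gamma_{N,j}\gamma_{N,k}\,g_{jk}\Big|\leq Kq^N\sup_{\Omega\times\Omega}|g|
\]
for every holomorphic $g$ on $\Omega\times\Omega$ with Taylor coefficients $g_{jk}$ at the origin.
\end{lem}

We do not assume accessibility. Instead, we work on the orbit $\mathcal M$ of $x_0$. By Nagano's theorem \cite{Nagano}, see also \cite[Chapter 2]{Jurdjevic}, the orbits partition $\R^d$ into immersed submanifolds whose tangent spaces are the values of the Lie algebra generated by $f_0,\dots,f_m$. We equip $\mathcal M$ with its manifold topology and the induced Riemannian metric. Let $B_\delta\subset\mathcal M$ be the open ball of radius $\delta$ around $x_0$. If $\mathcal M$ is a point, its volume is understood as counting measure.

\begin{lem}\label{orbit}
There is a $\delta_0\in(0,1]$ such that every point of $\overline{B_{\delta_0}}$ equals $\varphi_Z(x_0)$ for some $|Z|\leq\rho_0$, and such that
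\[
\mathcal R_\Lambda=\{\varphi_u(x):x\in\overline{B_{\delta_0}},\ J(u)\leq\Lambda\}
\]
is a compact subset of $\mathcal M$ for every $\Lambda\geq0$.
\end{lem}

The last two lemmas are proved in Appendix \ref{app}.

\section{Signature approximations of analytic systems}\label{sec3}

From now on, let $\Lambda_0=T+R^2$ and $\Lambda=4\Lambda_0+2$, so that $J(u)\leq\Lambda_0$ on $\mathcal U$. For a control $v$, we write
\[
\psi_v(x)=c(\varphi_v(x)).
\]
This is the future output produced by $v$ from the present state $x$. We first expand it in the signatures of the past and of the future.

\begin{prop}\label{twosided}
There is a set $\Omega$ as in Lemma \ref{sum} for which the following holds. If $Z=Z'*\hat U$ with $|Z'|\leq\rho_0$ and $J(u)\leq\Lambda$, and if $J(v)\leq\Lambda$, then
\begin{align}\label{twosum}
\Big|\psi_v(\varphi_Z(x_0))-\sum_{|a|,|b|\leq N}\gamma_{N,|a|}\gamma_{N,|b|}\,c_{ab}\,S^a(Z)S^b(\hat V)\Big|\leq Kq^N.
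\end{align}
\end{prop}
\begin{proof}
For $\lambda_1,\lambda_2\in[0,1]$, consider the solution started at $x_0$ and driven by $(\lambda_1Z)*(\lambda_2\hat V)$. Let $g(\lambda_1,\lambda_2)$ be its final output. By the choice of $\rho_0$ and by \eqref{apriori}, all these solutions stay in one closed ball. The functions $f_i$ and $c$ extend holomorphically, with bounded first derivatives, to a convex complex neighborhood of that ball.

The lengths of the paths are uniformly bounded. By Gronwall's lemma, a complex change of $\lambda_1$ and $\lambda_2$ of size at most $\rho\leq1$ moves the solution by at most $K\rho$, as long as it remains in this neighborhood. For small $\rho$ it cannot leave the neighborhood. Therefore, $g$ is holomorphic and bounded on $\Omega\times\Omega$, uniformly in $Z$ and $v$. By \eqref{CF} and \eqref{chen}, its Taylor coefficients are $g_{jk}=\sum_{|a|=j,|b|=k}c_{ab}S^a(Z)S^b(\hat V)$. Lemma \ref{sum} gives \eqref{twosum}.
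\end{proof}

We measure the distance of $\psi_v(x)$ from kernels of rank $r$ by
\[
\eta_r=\inf_{\alpha,\beta}\ \sup_{x\in\mathcal R_\Lambda,\ J(v)\leq\Lambda}\big|\psi_v(x)-\langle\alpha(x),\beta(v)\rangle\big|,
\]
where $\alpha$ and $\beta$ are arbitrary bounded maps with values in $\R^r$.

\begin{kor}\label{lowrank}
We have $\eta_r\leq K\sigma_{r+1}^\theta$ for all $r\geq0$.
\end{kor}
\begin{proof}
By Lemma \ref{orbit}, each $x\in\mathcal R_\Lambda$ equals $\varphi_Z(x_0)$ for a path $Z$ as in Proposition \ref{twosided}. Choose one such path for every $x$. The sum in \eqref{twosum} is $F(Z)^\top HF(\hat V)$, where $F(Z)_a=\gamma_{N,|a|}\,|a|!\,\tau^{-|a|}S^a(Z)$ for $|a|\leq N$ and $F(Z)_a=0$ otherwise. For $N\geq1$, both vectors have norm at most $K^N$ by \eqref{chen}. Replacing $H$ by a best approximation of rank at most $r$ shows that $\eta_r\leq Kq^N+K^N\sigma_{r+1}$. It remains to use that
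\begin{align}\label{opt}
\inf_{N\geq1}\big(q^N+K^N\sigma\big)\leq K'\sigma^\theta,\qquad\theta=\frac{\log(1/q)}{\log(K/q)},
\end{align}
for $\sigma$ in a bounded subset of $[0,\infty)$, which follows by balancing the two terms.
\end{proof}

\begin{remark}
Taking $Z'$ and $v$ empty in \eqref{twosum} gives an explicit readout for the signature model of \cite{RW}: the function $\sum_{|w|\leq N}\gamma_{N,|w|}c_wS^w(\hat U)$ approximates $Y$ on $\mathcal U$ with error at most $Kq^N$. In the Hankel matrix of this readout, the rows of a fixed length have rank at most $h(N)$. By \cite{Fliess74}, the model can be reduced without error to order $(N+1)h(N)$. The next section removes the factor $N+1$.

A similar count explains the exact reduction observed at $r=26$ in \cite{RW}. There, $m=2$ and $N=5$. The Hankel matrix of any scalar readout has $13$ rows with $|a|\leq2$, and all other rows are supported in the $13$ columns with $|b|\leq2$. Its rank is at most $26$, whatever nonlinear system produced the data.
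\end{remark}

\section{MOR without stability assumptions}\label{sec4}

A kernel of rank $r$ need not come from a dynamical system. We now construct a time-invariant bilinear system from it without increasing $r$. The construction is a Galerkin projection, and the difficulty is to control the growth of the projected dynamics. We weight each state by the cost of reaching it. This makes the region where the kernel is inaccurate negligible, while the projected dynamics amplifies errors only by a small negative power of the accuracy.

\begin{prop}\label{galerkin}
We have $\mathcal E_r\leq K(r+1)\,\eta_r^{1/(4d+8)}$ for all $r\geq0$.
\end{prop}
\begin{proof}
Since $\mathcal E_r\leq\mathcal E_0<\infty$, we may assume $\eta_r<1$. Fix $\eta\in(\eta_r,1)$ and maps $\alpha,\beta$ with error at most $\eta$. All constants below are independent of $\eta$. For $\bar u\in\R^m$, write $L(\bar u)=L_0+\sum_i\bar u_iL_i$, and let $e_1,\dots,e_m$ be the unit vectors. By \eqref{apriori} and the variational equations, the functions $\psi_v$ with $J(v)\leq\Lambda$ are uniformly bounded in $C^3$ on each ball of $\R^d$.\smallskip

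\textbf{Step 1:} We choose the trial space. Let $r'\leq r$ be the dimension of the span of the vectors $\beta(v)$. Choose $v_1,\dots,v_{r'}$ so that $\beta(v_1),\dots,\beta(v_{r'})$ span a parallelepiped whose volume is at least half the supremum of such volumes. By Cramer's rule, $\beta(v)=\sum_j\omega_j(v)\beta(v_j)$ with $|\omega_j(v)|\leq2$. Put
\[
\mathcal V=\operatorname{span}\{\psi_{v_1},\dots,\psi_{v_{r'}}\},\qquad g_v=\psi_v-\sum_j\omega_j(v)\psi_{v_j}.
\]
Then $|g_v|\leq(2r+1)\eta$ on $\mathcal R_\Lambda$, and $g_v$ has $C^2$-norm at most $K(r+1)$ on any fixed ball. Starting from $x\in\mathcal R_{\Lambda-2}$, apply a constant control $\bar u\in\{0,e_1,\dots,e_m\}$ for the time $\sqrt\eta$. The solution stays in $\mathcal R_\Lambda$, so Taylor's formula along it bounds $L(\bar u)g_v(x)$ by $K(r+1)\sqrt\eta$. Hence
\begin{align}\label{res}
|g_v|+\sum_{i=0}^m|L_ig_v|\leq K(r+1)\sqrt\eta\qquad\text{on }\mathcal R_{\Lambda-2}.
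\end{align}

\textbf{Step 2:} We choose the inner product. Fix a smooth, compactly supported $\chi\colon\mathcal M\to[0,1]$ that equals $1$ on $\mathcal R_\Lambda$. Let $\tilde\varphi_u$ be the flow on $\mathcal M$ of the system with vector fields $\chi f_i$. Each $\tilde\varphi_u$ is a diffeomorphism that preserves the support of $\chi$. Set
\[
\delta=\delta_0\,\eta^{1/(4d+8)},\qquad\kappa=\frac{\log(1/\eta)}{4\Lambda_0},\qquad W(x)=\inf\{J(u):x\in\tilde\varphi_u(B_\delta)\}\in[0,\infty].
\]
The sets $\{W<a\}$ are open, so we can define the measure $\dd\mu=e^{-\kappa W}\dd\vol$ on $\mathcal M$. It equals the volume on $B_\delta$ and vanishes outside the support of $\chi$. On $B_\delta$, we have $\tilde\varphi_u=\varphi_u$ if $J(u)\leq\Lambda$. Thus $W\geq\Lambda-2=4\Lambda_0$ outside $\mathcal R_{\Lambda-2}$, and
\begin{align}\label{mass}
\mu(\mathcal M)\leq K,\qquad\mu(\mathcal M\setminus\mathcal R_{\Lambda-2})\leq K\eta.
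\end{align}
Let $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ refer to $L^2(\mu)$. If $u$ is the constant control $\bar u\in\R^m$ of duration $s$, then $W(\tilde\varphi_u(x))\leq W(x)+s(1+\|\bar u\|^2)$. Moreover, the divergences of the fields $\chi f_i$ are bounded. A change of variables therefore gives, for every smooth $p$,
\[
\|p\circ\tilde\varphi_u\|_\mu^2\leq e^{\kappa s(1+\|\bar u\|^2)}\int_{\mathcal M}\big(p^2e^{-\kappa W}\big)\circ\tilde\varphi_u\,\dd\vol\leq e^{(\kappa+K)s(1+\|\bar u\|^2)}\|p\|_\mu^2.
\]
Differentiating the outer terms at $s=0$, we obtain
\begin{align}\label{diss}
2\langle\chi L(\bar u)p,p\rangle_\mu\leq(\kappa+K)(1+\|\bar u\|^2)\|p\|_\mu^2.
\end{align}

\textbf{Step 3:} We estimate the projection errors. For smooth $p$, let $\|p\|_*^2=\|p\|_\mu^2+\sum_{i=0}^m\|L_ip\|_\mu^2$. If $\|p\|_\mu=0$, then $p$ vanishes on the open set $\{W<\infty\}$, and so $\|p\|_*=0$. We identify such functions with zero. Let $\Pi$ and $\Pi_*$ be the orthogonal projections onto $\mathcal V$ for $\|\cdot\|_\mu$ and $\|\cdot\|_*$, respectively. By \eqref{res} and \eqref{mass},
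\begin{align}\label{proj1}
\|\psi_v-\Pi_*\psi_v\|_*\leq\|g_v\|_*\leq K(r+1)\eta^{1/2},\qquad J(v)\leq\Lambda.
\end{align}
Now let $J(v)\leq\Lambda_0$, and let $u$ be the constant control $\bar u\in\{0,e_1,\dots,e_m\}$ of duration $s=\eta^{1/4}$. Then $J(u*v)\leq\Lambda$ and $\psi_{u*v}=\psi_v\circ\varphi_u$. By the $C^3$-bound, $(\psi_{u*v}-\psi_v)/s$ differs from $L(\bar u)\psi_v$ by at most $Ks$ in $\|\cdot\|_*$. Applying \eqref{proj1} to $v$ and to $u*v$ yields
\begin{align}\label{proj2}
\|L_i\psi_v-\Pi_*L_i\psi_v\|_*\leq K(r+1)\eta^{1/4},\qquad J(v)\leq\Lambda_0,\quad 0\leq i\leq m.
\end{align}

\textbf{Step 4:} We define the reduced model and bound its error. Let $G_i\colon\mathcal V\to\mathcal V$ be given by $G_ip=\Pi(\chi L_ip)$, and let $G(\bar u)=G_0+\sum_i\bar u_iG_i$. On the space $\mathcal V$, whose dimension is at most $r$, we define \eqref{bil} by
\[
A_i=G_i^*,\qquad\langle z_0,p\rangle_\mu=\frac1{\vol(B_\delta)}\int_{B_\delta}p\,\dd\vol\quad(p\in\mathcal V),\qquad Cz=\langle z,\Pi_*c\rangle_\mu,
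\]
with adjoints taken in $\langle\cdot,\cdot\rangle_\mu$. Let $u\in\mathcal U$ have duration $t$, and let $p$ solve $-\dot p(s)=G(u(s))p(s)$ with $p(t)=\Pi_*c$. Then $\langle z(s),p(s)\rangle_\mu$ is constant, so $\widetilde Y(u)=\langle z_0,p(0)\rangle_\mu$.

The exact function $\psi(s)=\psi_{u|_{[s,t]}}$ solves the transport equation $-\dot\psi=L(u)\psi$ with $\psi(t)=c$. In integrated form, this equation holds in $C^1$ on bounded sets. Hence $\tilde p=\Pi_*\psi$ satisfies $\tilde p(t)=p(t)$ and
\[
-\dot{\tilde p}-G(u)\tilde p=\Pi\Big[(\Pi_*-I)L(u)\psi+(1-\chi)L(u)\psi+\chi L(u)(\psi-\Pi_*\psi)\Big].
\]
We bound the three terms by \eqref{proj2}, \eqref{mass} and \eqref{proj1}, respectively. The right-hand side then has norm at most $K(r+1)(1+\|u(s)\|)\eta^{1/4}$. By \eqref{diss} and Gronwall's lemma,
\[
\|p(0)-\tilde p(0)\|_\mu\leq K(r+1)e^{\kappa\Lambda_0/2}\eta^{1/4}=K(r+1)\eta^{1/8}.
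\]
By \eqref{proj1}, the same bound holds for $\|p(0)-\psi_u\|_\mu$. Finally, $\vol(B_\delta)\geq\delta^d/K$, and $|\psi_u-Y(u)|\leq K\delta$ on $B_\delta$. Consequently,
\[
|\widetilde Y(u)-Y(u)|\leq K(r+1)\delta^{-d/2}\eta^{1/8}+K\delta\leq K(r+1)\eta^{1/(4d+8)}.
\]
The claim follows as $\eta\downarrow\eta_r$.
\end{proof}

\section{Lower bounds and the minimal order}\label{sec5}

\subsection{Recovering the Hankel matrix from outputs}

The lower bounds only use step controls with values in $\{0,e_1,\dots,e_m\}$, which we call \emph{elementary}. In view of Section \ref{sec6}, we consider any map $Y$ on controls for which there are numbers $c_w$, $M_n\geq1$ and $0<t_0\leq\min(1,T,R^2)$ such that
\begin{align}\label{A}
\max_{|w|=n}|c_w|\leq M_n^nn!,\qquad\Big|Y(u)-\sum_{|w|<n}c_wS^w(\hat U)\Big|\leq(2M_nt)^n
\end{align}
for all $n\geq1$ and all elementary $u$ of duration $t\leq t_0$. Such controls belong to $\mathcal U$. By \eqref{cauchy} and \eqref{CF}, system \eqref{sys} satisfies \eqref{A} with $M_n=M$. We write $\widehat H_N=\big(c_{ab}/(|a|!\,|b|!)\big)_{|a|,|b|\leq N}$.

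\begin{lem}\label{extract}
Suppose that \eqref{A} holds. There is a $K$, depending only on $m$, such that
\[
\sigma_{r+1}(\widehat H_N)\leq\big(KM_{3N}^3\,s\big)^N+K^Ns^{-2N}\mathcal E_r
\]
for all $N\geq1$, $r\geq0$ and $0<s\leq t_0/2$.
\end{lem}
\begin{proof}
Let $n=3N$. For every word $a$ with $|a|\leq N$, we construct a finitely supported signed measure $\nu_a$ on elementary controls of duration at most $s$ such that
\begin{align}\label{dual}
\int S^w(\hat U)\,\nu_a(\dd u)=\frac{\mathbf 1_{\{w=a\}}}{|a|!}\quad\text{for }|w|<n,\qquad\|\nu_a\|_{TV}\leq K^Ns^{-N}.
\end{align}
For the empty word, take the point mass at the empty control. Otherwise, let $a=i_1\cdots i_j$, $\lambda\in[0,1]$ and $t=\lambda s/j$. Denote by $[\bar u,t]$ the point mass at the constant control $\bar u$ of duration $t$. Assign $[0,t]-[0,0]$ to the letter $0$, and $[e_i,t]-[0,t]$ to a letter $i\geq1$. Let $\nu_{a,\lambda}$ be the image under concatenation of the product of the measures assigned to $i_1,\dots,i_j$.

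The signature integrated against the measure of a letter $i$ has level zero equal to $0$. Its first level equals $t$ in the entry $i$ and vanishes elsewhere. By Chen's identity, $\int S^w\dd\nu_{a,\lambda}=t^j\mathbf 1_{\{w=a\}}$ for $|w|=j$. For every $w$, this integral is a constant multiple of $\lambda^{|w|}$.

Choose $\omega_0,\dots,\omega_{n-1}$ so that $\sum_l\omega_lP(l/n)$ is the coefficient of $\lambda^j$ in every polynomial $P$ of degree less than $n$. Lagrange's formula gives
\[
\sum_{l=0}^{n-1}|\omega_l|\leq\sum_{l=0}^{n-1}\frac{(2n)^{n-1}}{l!\,(n-1-l)!}\leq(4e)^n.
\]
Then $\nu_a=\frac{(j/s)^j}{j!}\sum_l\omega_l\nu_{a,l/n}$ has total variation at most $(2e/s)^j(4e)^n$ and satisfies \eqref{dual}.

For a function $g$ on controls, define the matrix $\mathcal F(g)_{ab}=\iint g(u*v)\,\nu_a(\dd u)\nu_b(\dd v)$ for $|a|,|b|\leq N$. Its norm is at most $K^Ns^{-2N}\sup|g|$, where the supremum is over elementary controls of duration at most $2s$. By \eqref{chen} and \eqref{dual}, $\mathcal F$ maps the sum in \eqref{A} to $\widehat H_N$. For a bilinear system of order $r$ with transition matrices $\Phi_u$, we have $\widetilde Y(u*v)=C\Phi_v\Phi_uz_0$. Thus $\mathcal F(\widetilde Y)$ has rank at most $r$. It follows that
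\[
\sigma_{r+1}(\widehat H_N)\leq K^Ns^{-2N}\big((4M_{3N}s)^{3N}+\mathcal E_r\big).\qedhere
\]
\end{proof}

\begin{them}[Best bilinear error]\label{main}
Let \eqref{sys} be real analytic and satisfy \eqref{growth}. For all $T,R>0$, there are $K\geq1$ and $\theta\in(0,1]$ such that
\[
K^{-1}\sigma_{r+1}^{1/\theta}\leq\mathcal E_r\leq K\sigma_{r+1}^\theta\qquad\text{for all }r\geq0.
\]
Moreover, $r(\varepsilon)\leq h(K\ell)\leq(K\ell+1)^d$ for all sufficiently small $\varepsilon$.
\end{them}
\begin{proof}
Corollary \ref{lowrank} and Proposition \ref{galerkin} give $\mathcal E_r\leq K(r+1)\sigma_{r+1}^\theta$. By Lemma \ref{tail}, $(r+1)\sigma_{r+1}^{\theta/2}$ is bounded, which proves the upper bound after halving $\theta$. In particular, $\mathcal E_{h(N)}\leq K2^{-\theta N}$, and the bound on $r(\varepsilon)$ follows.

For the lower bound, fix $s$ in Lemma \ref{extract} so that $KM^3s\leq1/2$. Since $\tau\leq1$, the singular values of $H_N$ do not exceed those of $\widehat H_N$. Lemma \ref{tail} now gives $\sigma_{r+1}\leq2\cdot2^{-N}+K^N\mathcal E_r$ for all $N\geq1$. By \eqref{opt}, $\sigma_{r+1}\leq K\mathcal E_r^\theta$. As both sequences are bounded, the smaller of the two exponents works in both estimates.
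\end{proof}

\subsection{Polynomial systems}

A large rank does not by itself prevent the singular values from being tiny. For polynomial systems, arithmetic does. If $P=\sum_wp_ww$ is a finite linear combination of words, we put $c[P]=\sum_wp_wc_w$ and $\|P\|_1=\sum_w|p_w|$. Products are defined by concatenation, and the degree of $P$ is the greatest length of a word in it.

\begin{lem}\label{det}
Suppose that \eqref{A} holds with $M_n\leq(2n)^A$ for some $A\geq1$. There is a $K$, which also depends on $A$, with the following property. Let $N\geq2$, and let $P_1,\dots,P_k,Q_1,\dots,Q_k$ have degree at most $N$ and norm at most $N^{AN}$. If
\[
\big|\det\big(c[P_iQ_j]\big)_{i,j\leq k}\big|\geq N^{-ANk},
\]
then $r(\varepsilon)\geq k/2$ for all $\varepsilon\leq N^{-KN}$.
\end{lem}
\begin{proof}
The matrix $G=(c[P_iQ_j])$ factors as $X\widehat H_NX'$, where $X$ and $X'$ contain the coefficients of the $P_i$ and $Q_j$, multiplied by factorials. In particular, $k\leq K^N$. All three factors have norm at most $N^{K_1N}$. Let $j=\lceil k/2\rceil$. From $|\det G|\leq\|G\|^{j-1}\sigma_j(G)^{k-j+1}$, we obtain $\sigma_j(G)\geq N^{-2(A+3K_1)N}$. Hence $\sigma_j(\widehat H_N)\geq N^{-K_2N}$.

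Apply Lemma \ref{extract} with $s=N^{-K_3}$. For a sufficiently large $K_3$, independent of $N$, we have $s\leq t_0/2$, and the first term in that lemma is at most $\frac12N^{-K_2N}$. Therefore, $\mathcal E_{j-1}>N^{-KN}$ for a suitable $K$, and so $r(\varepsilon)\geq j$.
\end{proof}

Note that $\varepsilon\leq N^{-KN}$ holds if $\varepsilon$ is small and $N\leq\ell/(K\log\ell)$. The \emph{data} of a polynomial system are the entries of $x_0$ and the coefficients of $f_0,\dots,f_m,c$. After fixing bounds on the degrees, we collect them in a vector $\vartheta\in\R^\nu$.

\begin{them}[Minimal order]\label{poly}
Consider polynomial systems \eqref{sys} that satisfy \eqref{growth}.
\begin{itemize}
\item[(a)] If the data are algebraic numbers, then for all $T,R>0$ there is a $K$ such that, for small $\varepsilon$,
\begin{align}\label{sandwich}
\tfrac12\,h\Big(\frac{\ell}{K\log\ell}\Big)\leq r(\varepsilon)\leq h(K\ell).
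\end{align}
\item[(b)] Fix degree bounds that allow $f_0$ to be quadratic and $c$ to be linear. Outside a Lebesgue null set of data, \eqref{sandwich} holds as well, and
\begin{align}\label{generic}
K^{-1}(\ell/\log\ell)^d\leq r(\varepsilon)\leq K\ell^d\qquad\text{for small }\varepsilon.
\end{align}
\end{itemize}
\end{them}

If $f_0$ may be cubic and $f_1,\dots,f_m$ may be quadratic, \eqref{growth} holds on a nonempty open set of data, namely near $f_0(x)=-\|x\|^2x$ and $f_1=\dots=f_m=0$.

\begin{proof}
The upper bounds are contained in Theorem \ref{main}. Each $c_w$ is a polynomial in $\vartheta$ with integer coefficients and degree at most $K(|w|+1)$. Thus, for $N\geq2$, a $k\times k$ minor $\Delta_N$ of $(c_{ab})_{|a|,|b|\leq N}$ is an integer polynomial of degree at most $n=KNk$, where we take $K$ to be an integer. By Lemma \ref{det}, it suffices to find such a minor with $k=h(N)$ and
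\begin{align}\label{minor}
|\Delta_N(\vartheta)|\geq N^{-ANk}
\end{align}
for all large $N$, with $A$ independent of $N$.\smallskip

\textbf{Step 1:} Suppose that $\vartheta$ is algebraic, and choose a nonzero minor of size $h(N)$. Let $b$ be a positive integer such that the entries of $b\vartheta$ are algebraic integers. Then $b^n\Delta_N(\vartheta)$ is a nonzero algebraic integer. The product of its images under all complex embeddings of $\mathbb Q(\vartheta)$ has modulus at least one. The bound \eqref{cauchy} at the initial state holds for each of the finitely many conjugate complex systems. Since $k\leq(N+1)^d$, every such image has modulus at most $N^{KNk}$. This gives \eqref{minor} and proves (a).\smallskip

\textbf{Step 2:} Let $k=k(N)$ be the maximum of $h(N)$ over all $\vartheta\in\R^\nu$, and choose a minor $\Delta_N$ of this size that is not the zero polynomial. Let $\mathcal Q$ be a cube containing $[-1,1]^\nu$. The coefficients of a polynomial of degree at most $n$ are bounded by $K^n$ times its supremum on $[-1,1]^\nu$, as its Chebyshev expansion shows. Hence $\sup_{\mathcal Q}|\Delta_N|\geq K^{-n}$. The Remez inequality of Brudnyi and Ganzburg \cite{BG} states that
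\[
\sup_{\mathcal Q}|\Delta_N|\leq\big(4\nu|\mathcal Q|/|F|\big)^n\sup_F|\Delta_N|
\]
for every measurable $F\subset\mathcal Q$ of positive measure. So the subset of $\mathcal Q$ on which $|\Delta_N|\leq(KN^2)^{-n}$ has measure at most $4\nu|\mathcal Q|N^{-2}$. By the Borel--Cantelli lemma, almost every $\vartheta$ satisfies \eqref{minor} and $h(N)=k(N)$ for all large $N$.\smallskip

\textbf{Step 3:} It remains to show that $k(N)\geq N^d/K$ for large $N$. One example suffices, and it need not satisfy \eqref{growth}. Take $x_0=0$, $c(x)=x_1$, $f_i=0$ for $i\geq2$, and
\[
L_0=\sum_jx_j^2\partial_j+\sum_{i\neq j}x_i\partial_j,\qquad L_1=\sum_jj\,\partial_j.
\]
We have $[\sum_jb_j\partial_j,[L_1,L_0]]=2\sum_jjb_j\partial_j$ for constant $b_j$. By Vandermonde's determinant, the Lie algebra contains every $\partial_j$. From $[\partial_j,L_0]$, we see that it contains $x_j\partial_j$. The summands of $L_0$ are joint eigenvectors of the maps $\ad(x_j\partial_j)$ with distinct tuples of eigenvalues, so each of them belongs to the Lie algebra. For $1\leq|\alpha|\leq n$, the monomial $x^\alpha$ is a positive multiple of
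\[
\prod_{i\geq2}(x_i\partial_1)^{\alpha_i}\,(x_1^2\partial_1)^{|\alpha|-1}c.
\]
Applying the operators $\partial^\beta$ with $1\leq|\beta|\leq n$ and evaluating at $0$ gives an invertible diagonal matrix. All these operators are combinations of words of length at most $Kn$. Therefore, $h(Kn)\geq\binom{n+d}{d}-1$.
\end{proof}

The theorem implies a gap between exactly bilinear systems and all others.

\begin{kor}
In the situation of Theorem \ref{poly}(a), suppose that the Lie algebra generated by $f_0,\dots,f_m$ spans $\R^d$ at $x_0$. Then either $Y$ is exactly the output of a bilinear system, or $r(\varepsilon)\geq\ell/(K\log\ell)$ for small $\varepsilon$.
\end{kor}
\begin{proof}
Let $\mathcal O_N=\operatorname{span}\{L_bc:|b|\leq N\}$. If $\mathcal O_N=\mathcal O_{N+1}$ for some $N$, this space is invariant under all $L_i$, and a basis of it evaluated along $x(t)$ solves a bilinear system. Otherwise, $\dim\mathcal O_N\geq N+1$ for all $N$. Choose brackets $X_1,\dots,X_d$ that are independent at $x_0$. The elements of $\mathcal O_N$ are polynomials of degree at most $KN$ for $N\geq1$. They are determined by the numbers $X_1^{\alpha_1}\cdots X_d^{\alpha_d}g(x_0)$ with $|\alpha|\leq KN$. Thus $h(K'N)\geq N+1$, and \eqref{sandwich} applies.
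\end{proof}

\begin{bsp}
Both rates in \eqref{sandwich} occur, already when $f_1=\dots=f_m=0$. In this case, $h(N)\leq N+1$, and the nonzero part of $\widehat H_N$ consists of Taylor coefficients of $y(s+t)$.

For $\dot x=-x^3$, $x_0=1$ and $y=x$, we have
\[
y(s+t)=(1+2s+2t)^{-1/2}=\sum_{k\geq0}\binom{2k}k\frac{s^k}{(1+2s)^{k+1/2}}\,\frac{t^k}{(1+2t)^{k+1/2}}.
\]
This is a triangular factorization, so the relevant block of $H_N$ has determinant at least $\tau^{N(N+1)}$. Hence $h(N)=N+1$ and $\sigma_{\lceil(N+1)/2\rceil}\geq K^{-N}$. By Theorem \ref{main}, $r(\varepsilon)\asymp\ell$.

For $\dot x_1=1$, $\dot x_2=-3x_1^2x_2$, $x_0=(0,1)^\top$ and $y=x_2$, we have $y(t)=e^{-t^3}$. Its $j$th derivative is $y$ times a polynomial of degree $2j$, which implies $h(2N)\geq N+1$. Its Taylor series gives $\sigma_{N+2}\leq\|H-H_N\|\leq K/\lfloor N/3\rfloor!$. So again $h(N)\asymp N$, but Theorems \ref{main} and \ref{poly} now yield $r(\varepsilon)\asymp\ell/\log\ell$.
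\end{bsp}

\section{Reaction diffusion systems}\label{sec6}

\subsection{A fixed discretization}

The model used in the experiments of \cite{RW} has $m=2$ and
\begin{align}\label{RWmodel}
f_0(x)=\mathcal Ax+x-x^{\circ3},\quad f_1(x)=(e^{\zeta_j})_{j=1}^d,\quad f_2(x)=x^{\circ2},\quad c(x)=\exp\Big(\frac1d\sum_jx_j\Big).
\end{align}
Here, $\mathcal A$ is a finite difference Laplacian, $\zeta_j=j/(d+1)$, and $\circ$ denotes componentwise powers. Condition \eqref{growth} holds. The output is not polynomial, but Lemma \ref{det} applies directly.

\begin{prop}
For every $d$ and every initial state, system \eqref{RWmodel} satisfies \eqref{generic}.
\end{prop}
\begin{proof}
The upper bound is contained in Theorem \ref{main}. The entries of $f_1$ are distinct and nonzero. As in Step 3 above, the Lie algebra generated by $L_1$ and $L_2$ therefore contains $\partial_j$ and $\Theta_j=(x_j-x_{0,j})\partial_j$. For $|\alpha|\leq n$, consider
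\[
P_\alpha=\prod_j\big(\partial_j-\tfrac1d\big)^{\alpha_j},\qquad Q_\alpha=\prod_j\Theta_j(\Theta_j-1)\cdots(\Theta_j-\alpha_j+1)=(x-x_0)^\alpha\partial^\alpha.
\]
These operators are combinations of words of degree at most $Kn$ and norm at most $(Kn)^n$. Since $P_\beta(gc)=c\,\partial^\beta g$, the matrix $c[P_\beta Q_\alpha]$ is diagonal with entries $\alpha!\,d^{-|\alpha|}c(x_0)$. Lemma \ref{det} with $k=\binom{n+d}d$ gives the lower bound.
\end{proof}

\subsection{The minimal order for a partial differential equation}

The constants above depend on $d$. To see what remains as the mesh is refined, we study
\begin{align}\label{pde}
\partial_tv=\Delta v+v-v^3+\sum_{j=1}^Du_j(t)\cos\zeta_j+u_{D+1}(t)v^2,\qquad\zeta\in(0,\pi)^D,
\end{align}
with homogeneous Neumann conditions and $v(0)=0$. The output $y(t)$ is the value of $v(t)$ at the center of the cube, and solutions are mild solutions in $C([0,\pi]^D)$. The nonlinear terms are those of \cite{RW}. The boundary conditions, the forcing profile, the initial state and the output are different.

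\begin{them}\label{thmpde}
For all $D\geq1$ and $T,R>0$, there is a $K$ such that the minimal bilinear order of \eqref{pde} satisfies
\[
K^{-1}\Big(\frac\ell{\log\ell}\Big)^{\frac D{D+1}}\leq\log r(\varepsilon)\leq K\ell^{\frac D{D+1}}\qquad\text{for small }\varepsilon.
\]
The upper bound also holds for the standard finite difference discretizations of \eqref{pde} on uniform cell-centered grids, with the output taken at a grid point. There, $K$ and the range of $\varepsilon$ are independent of the mesh.
\end{them}
\begin{proof}
We use the variables $\xi_j=\cos\zeta_j$. Then $\Delta=\sum_j\big((1-\xi_j^2)\partial_j^2-\xi_j\partial_j\big)$, where $\partial_j=\partial/\partial\xi_j$, and the output is the value at $\xi=0$.\smallskip

\textbf{Step 1:} We expand in the strength of the reaction. Write \eqref{pde} as $\partial_tv=\Delta v+g(v)$, and consider $\partial_tv=\Delta v+\lambda g(v)$ for $\lambda\in[0,1]$. For real $v$, Young's inequality gives
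\[
2vg(v)\leq(D+2+2\|u(t)\|^2)(1+v^2).
\]
Define $b(t)>0$ by $1+b(t)^2=2\exp\int_0^t(D+2+2\|u(s)\|^2)\,\dd s$. Then $b$ is a supersolution and $-b$ is a subsolution, so $|v|\leq b$. This follows from the comparison principle for smooth controls, and by approximation for all controls. Thus the solutions exist and are uniformly bounded for $u\in\mathcal U$.

The heat semigroup is a contraction in the supremum norm, and $g$ is a polynomial. The Gronwall argument of Proposition \ref{twosided} therefore shows that $v$ is holomorphic and bounded in $\lambda\in\Omega$, uniformly in $u\in\mathcal U$. Let $\sum_{j\geq1}\lambda^jv^{(j)}$ be its Taylor series. Lemma \ref{sum}, applied to a function of one variable, gives
\begin{align}\label{pdesum}
\Big\|v(t)|_{\lambda=1}-\sum_{j=1}^N\gamma_{N,j}v^{(j)}(t)\Big\|_\infty\leq Kq^N.
\end{align}

\textbf{Step 2:} We realize this sum by a bilinear system. The eigenfunctions $\prod_i\cos(\alpha_i\zeta_i)$ of $\Delta$ with $\alpha\in\mathbb N_0^D$ and $|\alpha|=\sum_i\alpha_i\leq j$ span the polynomials in $\xi$ of degree at most $j$. By induction, $v^{(j)}(t)$ belongs to this space. Hence the coefficient $z_\alpha(t;\lambda)$ of the $\alpha$th eigenfunction in $v$ is divisible by $\lambda^{\max(1,|\alpha|)}$. Give $z_\alpha$ the weight $\max(1,|\alpha|)$, and extend the weight additively to monomials. Modulo $\lambda^{N+1}$, only finitely many $z_\alpha$ are nonzero, and
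\[
\dot z_\alpha=-\Big(\sum_i\alpha_i^2\Big)z_\alpha+\lambda\Big(F_{\alpha,0}(z)+\sum_iF_{\alpha,i}(z)u_i\Big)
\]
for fixed polynomials $F_{\alpha,i}$.

For a monomial $\mathfrak m$ in the $z_\alpha$, including $\mathfrak m=1$, let $z_{\mathfrak m,j}(t)$ be the coefficient of $\lambda^j$ in $\mathfrak m$. It vanishes if the weight of $\mathfrak m$ exceeds $j$. By the product rule, $\dot z_{\mathfrak m,j}$ is a linear combination of $z_{\mathfrak m,j}$ and of variables $z_{\mathfrak m',j-1}$, with coefficients affine in $u$. So the variables with $j\leq N$ solve a finite bilinear system. The sum in \eqref{pdesum}, evaluated at the center, is a linear output of this system.

For every $\beta>0$, the number of monomials of weight at most $N$ is bounded by
\[
e^{\beta N}\prod_\alpha\big(1-e^{-\beta\max(1,|\alpha|)}\big)^{-1}\leq\exp\Big(\beta N+K\sum_{k\geq1}k^{-1}(k\beta)^{-D}\Big)\leq\exp(\beta N+K\beta^{-D}).
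\]
Taking $\beta=N^{-1/(D+1)}$ and $N=\lceil K\ell\rceil$ proves the upper bound.

On a cell-centered grid, the Neumann difference Laplacian generates a positive contraction semigroup that preserves constants. The sampled cosines below the grid frequency form an eigenbasis. Every other sampled cosine is zero or equals, up to sign, one of lower frequency. Steps 1 and 2 thus hold with the same constants, the eigenvalues being replaced by the discrete ones.\smallskip

\textbf{Step 3:} We verify \eqref{A}. For elementary controls, complex $|\lambda|\leq2$ and $t\leq t_0<1/6$, the solution is bounded by $1$. Hence $\|v^{(j)}(t)\|_\infty\leq2^{-j}$. Markov's inequality for polynomials gives, at $\lambda=1$,
\begin{align}\label{gevrey}
\|\partial^\alpha v(t)\|_\infty\leq\sum_{j\geq1}j^{2|\alpha|}2^{-j}\leq(K|\alpha|)^{2|\alpha|},\qquad\alpha\neq0.
\end{align}
In particular, the equation can be differentiated in $\xi$. The Taylor coefficients $a_\alpha$ of $v$ at $\xi=0$ satisfy $\dot a_\alpha=L_0a_\alpha+\sum_iu_iL_ia_\alpha$, where
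\begin{gather*}
L_0a_\alpha=\sum_j\big((\alpha_j+2)(\alpha_j+1)a_{\alpha+2e_j}-\alpha_j^2a_\alpha\big)+a_\alpha-\sum_{\beta+\beta'+\beta''=\alpha}a_\beta a_{\beta'}a_{\beta''},\\
L_ja_\alpha=\mathbf 1_{\{\alpha=e_j\}}\quad(1\leq j\leq D),\qquad L_{D+1}a_\alpha=\sum_{\beta+\beta'=\alpha}a_\beta a_{\beta'}.
\end{gather*}
Extend the $L_i$ to derivations on polynomials in the $a_\alpha$. Put $c=a_0$ and $c_w=L_wc|_{a=0}$. The \emph{differential order} of a monomial is the sum of $|\alpha|$ over its factors. Each $L_i$ raises the degree and the differential order by at most $2$. In each of the first $n$ applications to $c$, it multiplies the sum of the absolute values of the coefficients by at most $(2n)^K$. Together with \eqref{gevrey}, this gives $|L_wc|\leq(2n)^{An}$ along the solutions under consideration, for $|w|=n$ and some $A\geq1$. Iterating the chain rule, as in \eqref{CF}, proves \eqref{A} with $M_n=(2n)^A$.\smallskip

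\textbf{Step 4:} We compute Lie brackets. Write $v_\alpha=\partial^\alpha v$, so that $v_\alpha=\alpha!\,a_\alpha$ at $\xi=0$. A polynomial $P$ in $\xi$ and the $v_\alpha$ defines a derivation by $L_Pv_\alpha=(\partial^\alpha P)|_{\xi=0}$, where $\partial^\alpha$ is the total derivative. We have $[L_P,L_Q]=L_{[P,Q]}$ with
\[
[P,Q]=\sum_\alpha\Big(\frac{\partial Q}{\partial v_\alpha}\,\partial^\alpha P-\frac{\partial P}{\partial v_\alpha}\,\partial^\alpha Q\Big).
\]
The letters correspond to $f_0=\Delta v+v-v^3$, to $\xi_j$ and to $v^2$. Suppose that $P$ has differential order at most $k$. Its \emph{symbol} $P^\circ$ is the part of differential order exactly $k$, with $\xi$ set to zero. A derivative that falls on a coefficient does not raise the differential order. Therefore, $L_P$ raises the differential order by at most $k$, and its top part is $L_{P^\circ}$. For the same reason, if $Q$ has differential order at most $l$, then $[P,Q]$ has differential order at most $k+l$ and symbol $[P^\circ,Q^\circ]$.

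From $[\xi^\alpha,v^2]=2\xi^\alpha v$ and $[\xi^\alpha,\xi_jv]=\xi_j\xi^\alpha$, we see that $\xi^\alpha$, $\alpha\neq0$, is a multiple of a bracket of $2|\alpha|-1$ letters. It acts as $L_{\xi^\alpha}=\alpha!\,\partial/\partial v_\alpha$. Likewise, $\xi_j^2v$ is a multiple of a bracket of four letters. A direct computation gives
\[
[f_0,\xi_j^2v]=B_jv+2\xi_j^2v^3,\qquad B_j=-4\xi_j(1-\xi_j^2)\partial_j-\Delta(\xi_j^2).
\]
Let $E_j=[f_0,[f_0,\xi_j^2v]]$. In this bracket, $[\Delta v,B_jv]=(B_j\Delta-\Delta B_j)v$ has differential order $2$ and symbol $8v_{2e_j}$. The term $[\Delta v,2\xi_j^2v^3]$ has differential order at most $2$ and symbol zero. The remaining terms have differential order at most $1$. Hence $E_j^\circ=8v_{2e_j}$. Since $[v_{2e_j},v_\alpha^2]=-2v_{\alpha+e_j}^2$, the field
\[
R_\alpha=\ad(E_1)^{\alpha_1}\cdots\ad(E_D)^{\alpha_D}(v^2)
\]
has differential order at most $2|\alpha|$ and symbol $(-16)^{|\alpha|}v_\alpha^2$. It is a multiple of a bracket of $6|\alpha|+1$ letters.\smallskip

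\textbf{Step 5:} We find a large diagonal matrix. Fix $n\geq1$. Let $\mathbf p=\{\alpha^1,\dots,\alpha^k\}$ be a set of nonzero multi-indices whose sum $\beta$ satisfies $|\beta|=n$. List its elements in any order, and define
\[
\mathfrak m_{\mathbf p}=v_\beta\prod_{i=1}^kv_{\alpha^i},\qquad P_{\mathbf p}=L_{\xi^\beta}\prod_{i=1}^kL_{\xi^{\alpha^i}},\qquad Q_{\mathbf p}=L_{R_{\alpha^k}}\cdots L_{R_{\alpha^1}}.
\]
Both operators are combinations of words of degree at most $7n$ and norm at most $2^{7n}$. Applying $P_{\mathbf p}$ and evaluating at $v=0$ extracts a positive integer multiple of the coefficient of $\mathfrak m_{\mathbf p}$, a monomial of differential order $2n$.

Up to the factor $(-16)^n$, the part of $Q_{\mathbf p}c$ of differential order $2n$ is obtained from $v_0$ by successively applying the derivations
\[
v_\gamma\mapsto\sum_{\gamma'\leq\gamma}\binom\gamma{\gamma'}v_{\alpha^i+\gamma'}\,v_{\alpha^i+\gamma-\gamma'},\qquad i=1,\dots,k.
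\]
Let $\beta^i=\alpha^1+\dots+\alpha^i$. We claim that after $i$ steps, all factors $v_\gamma$ satisfy $|\gamma|\leq|\beta^i|$, and that the only monomial in which equality occurs is $v_{\beta^i}v_{\alpha^1}\cdots v_{\alpha^i}$, with a positive integer coefficient. This is clear for $i=0$. In the next step, the size $|\beta^{i+1}|$ can only be reached by replacing a factor $v_{\beta^i}$ in that monomial and taking $\gamma'\in\{0,\beta^i\}$. The claim follows by induction.

Different sets $\mathbf p$ give different monomials $\mathfrak m_{\mathbf p}$, each having a factor with an index of size $n$. Consequently, the matrix $c[P_{\mathbf p}Q_{\mathbf p'}]$ is diagonal with nonzero integer entries.

Finally, let $L\geq2$ be an integer. There are $2^{L^D}-1$ nonempty subsets of $\{1,\dots,L\}^D$, and each has $n\leq DL^{D+1}$. Hence at least $(2^{L^D}-1)/(DL^{D+1})$ of them share the same $n$. We apply Lemma \ref{det} to these sets with $N=7DL^{D+1}$. For large $L$, it gives $\log r(\varepsilon)\geq N^{D/(D+1)}/K$ whenever $\varepsilon\leq N^{-KN}$. The largest $L$ with $N\leq\ell/(K\log\ell)$ yields the lower bound.
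\end{proof}

For $D=1$, an error $\exp(-(\log r)^2/K)$ is thus attainable for large $r$ on every mesh. At the same time, no bilinear models of order polynomial in $\log(1/\varepsilon)$ exist for \eqref{pde} itself. We do not know whether the factor $\log\ell$ can be removed from Theorem \ref{thmpde} or from \eqref{generic}.

\appendix
\section{Proofs of Section \ref{sec2}}\label{app}

\subsection{Proof of Lemma \ref{sum}}

Let $\omega$ map the unit disc conformally onto $\Omega$, with $\omega(0)=0$ and $\omega'(0)>0$. By symmetry, $\omega$ has real Taylor coefficients, and $q=\omega^{-1}(1)$ lies in $(0,1)$. Let $g$ be bounded and holomorphic on $\Omega$, with Taylor coefficients $g_j$ at $0$. Write $g(\omega(z))=\sum_kb_kz^k$ and $\Gamma_Ng=\sum_{k\leq N}b_kq^k$. Since $|b_k|\leq\sup|g|$,
\[
|\Gamma_Ng|\leq\frac{\sup|g|}{1-q},\qquad|g(1)-\Gamma_Ng|\leq\frac{q^{N+1}}{1-q}\sup|g|.
\]
If $\omega_{jk}$ is the coefficient of $z^k$ in $\omega^j$, then $\Gamma_Ng=\sum_{j\leq N}\gamma_{N,j}g_j$ with $\gamma_{N,j}=\sum_{k=j}^N\omega_{jk}q^k$. Thus $\gamma_{N,0}=1$ and $|\gamma_{N,j}|\leq(\sup|\omega|)^j/(1-q)$. For a function of two variables, we replace evaluation at $1$ by $\Gamma_N$ in one variable after the other. The total error is at most $2q^{N+1}(1-q)^{-2}\sup|g|$.\qed

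\subsection{Proof of Lemma \ref{orbit}}

The vector fields $f_i$ are bracket generating on $\mathcal M$. By the Chow--Rashevskii theorem \cite[Chapter 2]{Jurdjevic}, the points $\varphi_Z(x_0)$ with $|Z|\leq\rho_0$ contain a neighborhood of $x_0$ in $\mathcal M$. Choose $\delta_0\leq1$ so that $\overline{B_{\delta_0}}$ is compact and lies in this neighborhood.

Near any time, a trajectory coincides with the local solution of the system restricted to its current orbit. Hence trajectories starting in $\mathcal M$ remain there and solve the restricted system. Now let $x_k\in\overline{B_{\delta_0}}$, and let $u_k$ have duration $t_k$ and cost at most $\Lambda$. Extend $u_k$ by zero to $[0,\Lambda]$. Along a subsequence, $x_k\to x$, $t_k\to t$ and $u_k\rightharpoonup u$ in $L^2$, with $J(u|_{[0,t]})\leq\Lambda$. Trajectories of a smooth control-affine system converge uniformly when the initial states converge and the controls converge weakly, by the Arzel\`a--Ascoli theorem and uniqueness. Applying this in finitely many charts of $\mathcal M$ along the limiting trajectory gives $\varphi_{u_k}(x_k)\to\varphi_{u|_{[0,t]}}(x)\in\mathcal R_\Lambda$ in $\mathcal M$.\qed

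\end{document}
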